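\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmptn}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Communication--Learning Tradeoff in Federated Value Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn a value function over a network can save communication by staying silent when their data are uninformative. Gatsis measured this tradeoff by the final error plus $\lambda$ times the transmission rate. His bound on the excess cost applies to two agents that know the model, and it never falls below $\lambda$. This paper finds the optimal value of the same criterion, including its leading constant. Suppose $M$ agents each observe $T$ transitions in each of $N$ rounds and may keep their data for $B$ rounds. As $N$ and $MN/B$ grow, the local minimax excess cost is $(2+o(1))\,\Gamma\sqrt{\lambda/(MNTB)}$, where $\Gamma$ is the value of a concave program and has order $\min\{TB,\log(MN/B)\}^{-1/2}$. The lower bound covers all interactive protocols, and a model-free threshold scheme attains it. The optimum is strictly better than optimal importance sampling, and it can improve on one-shot averaging with the best agent subsampling by a factor of order $\sqrt{\log M}$.
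\end{abstract}

\section{Introduction}

Robots, vehicles and sensors that operate in the same environment can pool their experience to evaluate a policy. On a wireless network each transmission uses energy and channel time. It is therefore natural to let an agent look at its data before deciding whether to speak, and to ask how much this can save.

Gatsis \cite{gatsis} made the question quantitative by adding $\lambda$ times the average transmission rate to the least-squares error $J(w_N)$ of a linear value function approximation. His main theorem concerns two agents that send a stochastic gradient when it lowers $J$ sufficiently. It bounds the expected criterion, minus the optimal error $J(w^*)$, by
\begin{equation}\label{eq:old}
\lambda+\rho^N[J(w_0)-J(w^*)]+\frac{1-\rho^N}{1-\rho}\,\varepsilon^2\Tr(\Phi G).
\end{equation}
Here $\varepsilon$ is the step size, $\rho$ a contraction factor, $\Phi$ the second moment of the features and $G$ the gradient covariance. The trigger requires exact knowledge of $J$. Moreover, $\lambda$ is the price of transmitting all the time, so \eqref{eq:old} does not certify that any communication is saved.

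Later work on federated policy evaluation obtained linear speedup with periodic communication \cite{khodadadian,mangold}, and even with a single message per agent \cite{liu,tian}. Round and bit complexities have been studied for Q-learning \cite{salgia} and for quantized temporal-difference learning \cite{maity}. These methods fix in advance who transmits. Data-dependent participation has been studied through gradient censoring \cite{li,ribero} and through importance sampling, where the optimal probabilities are proportional to the size of the update or influence function \cite{ting,chen}. Stratification can improve on importance sampling \cite{strat}, but it uses the strata of unsampled units, which our server does not see. Efficiency bounds are available for a given informative sampling design \cite{morikawa}, and censoring rules have been optimized in Gaussian sensor models \cite{msechu,han}. We know of no earlier result that optimizes over all triggers and estimators when the data law is unknown.

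This paper solves that problem for the criterion of \cite{gatsis}, to leading order. The setup in Section~\ref{sec:setup} allows any number of agents and any amount of agent memory. It covers both one step of value iteration and the fixed point of the whole iteration. Section~\ref{sec:theory} gives matching upper and lower bounds and evaluates their common constant. Section~\ref{sec:scheme} describes the scheme that attains them without model knowledge, and Section~\ref{sec:examples} works out an example.

Several ingredients come from earlier work. The truncated quadratic cost behind our functional $H$, and the use of silence as information, are familiar from remote estimation \cite{lipsa}. The lower bound uses the van Trees argument \cite{gill} and the product structure of interactive protocols, as \cite{barnes} does for bit constraints. The upper bound uses a pilot estimate followed by a locally optimal channel, as in \cite{ting,steinberger}, together with the median of means \cite{lugosi}. Logarithmic gains from selecting extreme observations occur in other problems \cite{iboss,hadar}. What is new here is the concave program that gives the optimal cost, the trigger obtained from its optimality conditions, and the matching bounds.

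\section{Problem Setup}\label{sec:setup}

A server communicates with $M$ agents that follow the same policy in copies of the same Markov decision process. As in \cite{gatsis}, the samples are independent and identically distributed, every uplink message has the same price, and broadcasts are free.

\subsection{Mathematical problem formulation}

A sample $z=(x,c,x_+)$ consists of a state, a stage cost and the next state. Its law $Q$ is unknown, and the state space $X$ is arbitrary. Fix features $\phi:X\to\R^n$ and a discount factor $\gamma$, and put $F(z)=\phi(x)\phi(x)^\top$. We treat two tasks together:
\begin{align}
A(z)&=F(z), & h(z)&=\phi(x)\big(c+\gamma V^{\rm current}(x_+)\big), \label{eq:step}\\
A(z)&=\phi(x)\big(\phi(x)-\gamma\phi(x_+)\big)^\top, & h(z)&=\phi(x)\,c. \label{eq:fixed}
\end{align}
Let $v(z)\in\R^d$ list the entries of $A(z),h(z),F(z)$, and let $A_Q,h_Q,\Phi_Q$ be their means. The target is $w_Q=A_Q^{-1}h_Q$. The loss is $\|w-w_Q\|_{\Phi_Q}^2=(w-w_Q)^\top\Phi_Q(w-w_Q)$.

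Task \eqref{eq:step} is the problem of \cite{gatsis}, and the loss there equals $J(w)-J(w^*)$. In task \eqref{eq:fixed}, $w_Q$ is the fixed point of projected value iteration, also known as the temporal-difference solution.

\subsection{Communication problem}

In each round $k=0,\dots,N-1$ the server may broadcast anything it knows. Each agent $i$ then draws $T$ samples and either sends one arbitrary message ($\alpha_k^i=1$) or is silent ($\alpha_k^i=0$). At the end the server outputs $w_N$. The excess cost is
\begin{equation}\label{eq:risk}
R(Q)=\E_Q\Big[\frac{\lambda}{MN}\sum_{k,i}\alpha_k^i+\|w_N-w_Q\|^2_{\Phi_Q}\Big].
\end{equation}
For $M=2$ and task \eqref{eq:step}, this is the quantity bounded by \eqref{eq:old}.

To model memory, let $B$ divide $N$ and cut time into periods of $B$ rounds. A \emph{block} is the data of one agent in one period. An agent's action may be any measurable function of the broadcasts so far, the part of its current block seen so far, and auxiliary randomness $\omega$ independent of the data. A block \emph{speaks} if its agent transmits at least once during that period.

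\begin{example}[Memory]
The architecture of \cite{gatsis} has $B=1$. Local training with synchronization every $B$ rounds has memory $B$. The choice $B=N$ places no restriction on memory and includes one-shot averaging.
\end{example}

We keep $\lambda>0$ and $T$ fixed and write
\[
L=\frac{MN}{B},\quad m=BT,\quad \ell=\log L,\quad r=\sqrt{\lambda TL},\quad \delta=L^{-1/6},\quad u=2\sqrt{\frac{\lambda}{MNTB}}.
\]
Thus there are $L$ blocks of $m$ samples. A protocol tailored to a single law could output the answer for free, so we measure optimality near a reference law $P$:
\[
\cN=\big\{Q\ll P:\ |dQ/dP-1|\le\delta/\sqrt m\big\},\qquad
R^*=\inf_{\text{protocols}}\ \sup_{Q\in\cN}R(Q).
\]
The protocols in the infimum may know $P$. Our scheme will not.

\section{Theoretical scheme and optimal tradeoff}\label{sec:theory}

The approach rests on measuring how much variance survives censoring. For a random vector $S$ write $\Var S=\E|S-\E S|^2$. If $S$ is transmitted on an event $\cE$, the server's best reconstruction and its variance are
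\[
\Pi_\cE S=S\,1_{\cE}+\E[S\mid\cE^c]\,1_{\cE^c},\qquad I_\cE(S)=\Var(\Pi_\cE S).
\]
Charging one unit for a message gives
\begin{equation}\label{eq:H}
H(S)=\sup_{\cE}\{I_\cE(S)-\Prob(\cE)\}
=\sup_{b\in\R^n}\big\{\E(|S-\E S-b|^2-1)_+-|b|^2\big\}.
\end{equation}
The second equality is proved in the Appendix.

For a function $s$ of one sample, let $S_s=m^{-1/2}\sum_{t=1}^m s(z_t)$ be its normalized sum over a block. Given a law $P$ and a centered function $\psi\in L^2(P;\R^n)$, define
\begin{equation}\label{eq:Gamma}
\Gamma(P,\psi)=\sup\Big\{\E\ip{s}{\psi}-\frac r2H(S_s):\ s\in L^2(P;\R^n),\ \E s=0\Big\}.
\end{equation}
This is a concave maximization. On a finite alphabet its optimality conditions produce a trigger.

\begin{prop}[Trigger design]\label{prop:design}
Let $P$ have full support on a finite set. Then \eqref{eq:Gamma} has a maximizer $s$, and there is a distribution $\nu$ on events of a block with the following properties. Draw $\cE\sim\nu$ independently of the block, put $Y=r\Pi_\cE S_s$, and let $p$ be the overall probability that $\cE$ occurs. Then, for every centered scalar function $f$,
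\begin{equation}\label{eq:design}
\E Y=0,\qquad \E[YS_f]=\E[\psi f],\qquad \E|Y|^2+r^2p=2r\,\Gamma(P,\psi).
\end{equation}
Each $\cE$ in the support of $\nu$ satisfies $\{|S_s-b|>1\}\subseteq\cE\subseteq\{|S_s-b|\ge1\}$, where $b=\E[S_s\mid\cE^c]$.
\end{prop}

In words, the server holds a random guess $b$ of the agent's score, and the agent speaks when the guess is off by more than one. The second identity in \eqref{eq:design} says that $Y$ responds to a change of law exactly as $S_\psi$ does, to first order. The censoring therefore causes no first-order bias.

We now return to general state spaces.

\begin{asmptn}\label{as:moment}
$\E_P|v(z)|^{2+\zeta}<\infty$ for some $\zeta>0$.
\end{asmptn}
This allows unbounded data, and gradient covariances that depend on the weights.

\begin{asmptn}\label{as:regular}
$\Phi_P$ is positive definite, $A_P$ is invertible, and the influence function
\[
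\psi(z)=\Phi_P^{1/2}A_P^{-1}\big(h(z)-A(z)w_P\big)
\]
has covariance $\Sigma\ne0$.
\end{asmptn}
For task \eqref{eq:step} the first two conditions are Assumption~1 of \cite{gatsis}. The third excludes noiseless problems. Write $\Gamma=\Gamma(P,\psi)$ and $\sigma=\sqrt{\Tr\Sigma}$.

Call a protocol \emph{prescheduled} if whether a block speaks is determined by $\omega$ and the data of the other blocks. This includes periodic communication, random participation, and one-shot averaging over any subset of agents chosen in advance.

\begin{thm}[Optimal tradeoff]\label{thm:main}
Let Assumptions \ref{as:moment} and \ref{as:regular} hold. There is a constant $C$, independent of $M,N,B$, such that whenever $N\ge2$ and $L\ge C$,
\begin{equation}\label{eq:main}
u\Big(\Gamma-\frac C\ell\Big)\ \le\ R^*\ \le\ \sup_{Q\in\cN}R_{\rm Alg}(Q)\ \le\ u\Big(\Big(1+\frac2N\Big)\Gamma+\frac C\ell\Big).
\end{equation}
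Here $R_{\rm Alg}$ is the excess cost of Algorithm~\ref{alg}, which uses no knowledge of $P$ or $Q$. In contrast, every prescheduled protocol has $\sup_{Q\in\cN}R(Q)\ge u(\sigma-C/\ell)$.
\end{thm}

\begin{thm}[Value of the constant]\label{thm:value}
Under the same assumptions:
\begin{enumerate}
\item[(a)] There are $c_1,c_2>0$, depending only on the law of $\psi$, such that for all $m$ and all $L\ge C$,
\[
c_1\le\Gamma\sqrt{\min\{m,\ell\}}\le c_2.
\]
\item[(b)] If $L\to\infty$ and $m/\ell\to\infty$, then $\Gamma\sqrt\ell\to\Tr(\Sigma^{1/2})$.
\item[(c)] If $m$ is fixed and $L\to\infty$, then $\Gamma$ converges to
\[
\Gamma_\infty=\max\{\E\ip s\psi:\ \E s=0,\ H(S_s)=0\}\ <\ \min_b\E|S_\psi-b|.
\]
\end{enumerate}
\end{thm}

Part (a) shows that $C/\ell$ is of smaller order than $\Gamma$. Hence $R^*\sim u\Gamma$ as $N,L\to\infty$, uniformly in the memory. Three comparisons follow.

First, in the architecture of \cite{gatsis}, with $B=1$, any $M$, and $N\to\infty$,
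\[
R^*\sim2\Gamma_\infty\sqrt{\frac{\lambda}{MNT}},\qquad \frac{c_1}{\sqrt T}\le\Gamma_\infty\le\frac{c_2}{\sqrt T}.
\]
This tends to zero, whereas \eqref{eq:old} is at least $\lambda$. It is attained without access to $J$, and its constant cannot be improved.

Second, take $B=N$ and let $M\to\infty$ with $N/\log M\to\infty$. Then
\[
R^*\sim\frac{2\Tr(\Sigma^{1/2})}{N}\sqrt{\frac{\lambda}{TM\log M}}.
\]
One-shot averaging \cite{liu,tian} pays $\lambda/N$ for communication alone. With any prescheduled subsampling it still costs at least $(2\sigma-o(1))N^{-1}\sqrt{\lambda/(TM)}$, which is larger than $R^*$ by a factor of order $\sqrt{\log M}$.

Third, importance sampling \cite{ting,chen} reports a block $Z$ with probability $\pi(Z)$ and weights it by $1/\pi(Z)$. Even when $\psi$ is known, its linearized cost is
\[
\frac1{Lm}\,\E\Big[\frac{|S_\psi|^2}{\pi}+r^2\pi\Big]\ge u\,\E|S_\psi|.
\]
By (c), the optimal constant is strictly smaller on every instance and for every fixed $m$. As $m$ grows, $\E|S_\psi|$ tends to a positive limit by the central limit theorem. The gain is then of order $\sqrt{\min\{m,\ell\}}$.

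\begin{remark}[Scope]
The bound \eqref{eq:old} is explicit and holds for every $N$. Theorem~\ref{thm:main} requires $L\ge C$, with a constant that depends on the instance and may be large. In particular, it does not give the optimal constant for a fixed small number of agents with $B=N$. Several of the works compared above also handle Markov sampling, heterogeneous agents or bit constraints, which we do not.
\end{remark}

\section{Model-free scheme attaining the tradeoff}\label{sec:scheme}

Proposition~\ref{prop:design} needs a finite alphabet and a known law. We obtain the alphabet by rounding, and we learn its law from a small number of pilot messages. Let
\[
D=\lceil e^{\sqrt\ell}\rceil,\qquad \cG=\{j/D:\ j\in\mathbb Z,\ |j|\le D^2\}^d,\qquad \kappa=D^{-4}/|\cG|=L^{-o(1)}.
\]
Each sample independently receives a \emph{label} $\tilde v\in\cG$. With probability $1-D^{-4}$ it is the grid point nearest to $v(z)$, with ties broken by a fixed rule. Otherwise it is uniform on $\cG$. Every label has probability at least $\kappa$. By Assumption~\ref{as:moment}, uniformly over $Q\in\cN$,
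\begin{equation}\label{eq:round}
\E_Q|\tilde v-v|^2=O(D^{-2}+D^{-\zeta})=O(\ell^{-2}).
\end{equation}

\begin{algorithm}[ht]
\caption{Model-free threshold scheme}\label{alg}
Order the blocks by period, and within a period by agent.
\begin{enumerate}
\item \emph{Pilot.} Consider the $d$ coordinates of $v$ and the $|\cG|$ label indicators. From the earliest blocks, assign to each of these statistics $2\lceil\ell\rceil+1$ separate groups of $\lceil L^{2/5}\rceil$ blocks. In round $\lceil B/2\rceil$ of its period, each such block sends the average of its statistic so far. The server takes the median of the group means.
\item \emph{Check.} This gives $\hat A$, $\hat h$, a symmetrized $\hat\Phi$, and label frequencies. Output $0$ and stop unless $\hat A$ is invertible, $\hat\Phi\succ0$, all frequencies are positive, and $\hat w=\hat A^{-1}\hat h$ has $|\hat w|\le L$. Normalize the frequencies to a law $\hat P$ on $\cG$.
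\item \emph{Design.} Define the linear map $\hat\psi(A,h,F)=\hat\Phi^{1/2}\hat A^{-1}(h-A\hat w)$. Apply Proposition~\ref{prop:design} to $\hat P$ and $\hat\psi-\E_{\hat P}\hat\psi$, obtaining $(\hat s,\nu)$. Broadcast $\hat\psi,\hat s,\nu$. A non-pilot block is \emph{available} if it ends after this broadcast. It acts in its last round.
\item \emph{Rounding correction.} The first $\lceil\sqrt L/\ell\rceil$ available blocks send $m^{-1/2}\sum_t\hat\psi(v_t-\tilde v_t)$. Let $\bar W$ be the average of these messages.
\item \emph{Trigger.} Each of the other $L'$ available blocks independently draws $\cE\sim\nu$, using randomness shared with the server. It sends $S_{\hat s}$ if its labels lie in $\cE$. The server forms $Y=r\Pi_\cE S_{\hat s}$, with $\Pi_\cE$ computed under $\hat P$. Let $\bar Y$ be the average over all $L'$ blocks.
\item \emph{Output.} Let $w_N$ be the $\hat\Phi$-norm projection onto $\{w:|w-\hat w|\le m^{-1/2}\}$ of
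\[
w^\circ=\hat w+\hat\Phi^{-1/2}\big[\E_{\hat P}\hat\psi+(\bar Y+\bar W)/\sqrt m\big].
\]
\end{enumerate}
\end{algorithm}

In Algorithm~\ref{alg} each block sends at most one message, of at most $n$ real numbers, so no message is longer than a gradient. The design step is a finite concave program, but it can be very large. We make no claim about its computational efficiency.

\section{A worked example}\label{sec:examples}

The figures in this section are computed analytically. Take task \eqref{eq:step} with states $\pm1$, the feature $\phi\equiv1$, zero costs, $V^{\rm current}(x)=x/\gamma$, and $x_+$ uniform under $P$. Then $\psi=x_+$ and $\sigma=1$. By Lemma~\ref{lem:H}(ii) in the Appendix, it suffices to consider $s=a\psi$ with $a\in\R$.

For $m=1$, checking the four events in \eqref{eq:H} gives $H=(a^2-1/2)_+$. Thus $\Gamma=1/\sqrt2$ once $r\ge\sqrt2$. All samples have the same magnitude, so importance sampling gains nothing. The optimal trigger polls a random set of blocks and asks them to speak only if $x_+=1$. The server then learns, on average, two samples per message.

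For general $m$ we have $\Var S_s=a^2$ and $\max|S_s|=|a|\sqrt m$. Lemma~\ref{lem:H}(iii) gives $(m+1)^{-1/2}\le\Gamma_\infty\le m^{-1/2}$. The table lists the leading costs in units of $u$ as $L\to\infty$.
\begin{center}
\begin{tabular}{lccc}
 & prescheduled & importance sampling & optimum\\\hline
$m=1$ & $\ge1$ & $1$ & $0.707$\\
$m=10$ & $\ge1$ & $0.778$ & between $0.301$ and $0.317$\\
$m/\ell\to\infty$ & $\ge1$ & $0.798$ & $\ell^{-1/2}$
\end{tabular}
\end{center}

\section{Concluding remarks}

We have determined the leading term of the best tradeoff between transmissions and value function error. Letting agents decide from their data improves on prescheduled communication by a factor of order $\sqrt{\min\{m,\log L\}}$, and no protocol achieves more. Efficient computation of the trigger, Markov sampling and heterogeneous agents remain open.

\appendix

Throughout, $L$ is large. Constants $C$ and $O(\cdot)$ do not depend on $M,N,B$, on $Q\in\cN$, or on the protocol. The symbol $\negl$ denotes a quantity that is $O(L^{-j})$ for every $j$, with the same uniformity. Put $q=\lambda T/L=r^2/L^2$ and $K=\sum_{k,i}\alpha_k^i$. Then
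\begin{equation}\label{eq:scale}
mR(Q)=q\,\E_QK+m\,\E_Q\|w_N-w_Q\|_{\Phi_Q}^2,\qquad mu=2\sqrt q,\qquad qL=r\sqrt q.
\end{equation}
We use two lemmas, proved in the last subsection.

\begin{lem}\label{lem:H}
Let $S$ be centered, with $y=\E|S|^2<\infty$.
\begin{enumerate}
\item[(i)] The two expressions in \eqref{eq:H} agree.
\item[(ii)] $H$ is nonnegative, convex and continuous on $L^2$. It does not increase when $S$ is replaced by a conditional expectation of $S$.
\item[(iii)] $H(S)\ge\E(|S|^2-1)_+\ge y-1$. If $y<1$, then $H(S)\le\E\big(|S|^2/(1-y)-1\big)_+$.
\end{enumerate}
\end{lem}

Call $s$ \emph{competitive} if its objective in \eqref{eq:Gamma} is nonnegative. Only such $s$ matter, since $s=0$ is feasible. They satisfy $\frac r2(\|s\|_2^2-1)\le\frac r2H(S_s)\le\sigma\|s\|_2$. For large $L$ this gives
\begin{equation}\label{eq:comp}
\|s\|_2\le2,\qquad H(S_s)\le4\sigma/r,\qquad 0\le\Gamma\le2\sigma.
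\end{equation}

Call two laws $P_0,P_1$ of one sample \emph{close} if $f=\sqrt m\,(dP_1/dP_0-1)$ satisfies $|f|\le C\delta$. Let $\Lambda=\prod_{t\le m}(1+f(z_t)/\sqrt m)$ be the likelihood ratio of a block. Indices $0$ and $1$ indicate the law in use.

\begin{lem}\label{lem:close}
Let $P_0,P_1$ be close.
\begin{enumerate}
\item[(i)] Under $P_0$, each fixed moment of $\Lambda$, $1/\Lambda$ and $S_f$ is bounded. Outside an event of probability $\negl$, $|\Lambda-1|\le C\delta\ell$ and $|\Lambda-1-S_f|\le C\delta^2\ell^2$.
\item[(ii)] If $W\ge0$ and $\E_0W^2\le L^C$, then $\E_1W=(1+O(\delta\ell))\E_0W+\negl$.
\item[(iii)] If $\E_0s=0$, $\E_0|s|^2\le4$ and $|s|\le L$, then for every event $\cE$ of a block,
\[
I^1_\cE(S_s)\le(1+C\delta\ell)\big(H_0(S_s)+\Prob_1(\cE)\big)+\negl.
\]
\end{enumerate}
\end{lem}

\subsection{Proof of the lower bounds in Theorem~\ref{thm:main}}

\emph{Step 1: a bounded near-maximizer.} Choose a competitive $s_0$ whose objective is within $1/\ell$ of $\Gamma$. Put $s(z)=\E[\,\E[s_0\mid\tilde v]\mid z]$, computed under $P$. Then $s$ is centered and $\|s\|_2\le\|s_0\|_2\le2$. Since labels have probability at least $\kappa$, we have $|s|\le2/\sqrt\kappa$. Two applications of Lemma~\ref{lem:H}(ii) give $H(S_s)\le H(S_{s_0})$.

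The function $\psi$ is linear in $v$, so \eqref{eq:round} gives $\|\E[\psi\mid\tilde v]-\psi\|_2=O(1/\ell)$. Conditional expectations are self-adjoint contractions, whence $\E\ip s\psi=\E\ip{s_0}\psi+O(1/\ell)$. Therefore
\begin{equation}\label{eq:near}
\E\ip s\psi-\tfrac r2H(S_s)\ge\Gamma-C/\ell.
\end{equation}

\emph{Step 2: a parametric family.} Let $dP_\theta\propto\exp(\ip\theta s/\sqrt m)\,dP$ for $\theta\in[-a,a]^n$, where $a=L^{-1/5}$. As $a/\sqrt\kappa=o(\delta)$, all these laws lie in $\cN$. Give $\theta$ the prior density $p_0(\theta)=\prod_ia^{-1}\cos^2(\pi\theta_i/2a)$. It vanishes on the boundary and has $\E|\nabla\log p_0|^2=n\pi^2/a^2$.

Fix a protocol, and let $\bar R$ be the prior average of $R(P_\theta)$. We may assume it is finite. Set $g(\theta)=\sqrt m\,\Phi_P^{1/2}w_{P_\theta}$ and $\hat g=\sqrt m\,\Phi_P^{1/2}w_N$. Differentiating $\E_\theta[h-Aw_{P_\theta}]=0$ gives
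\[
\operatorname{div}g=\E_\theta\ip{s}{\Phi_P^{1/2}A_{P_\theta}^{-1}(h-Aw_{P_\theta})}=\E_P\ip s\psi+O(\delta).
\]
The score of block $Z_j$ is $U_j=S_s(Z_j)-\E_\theta S_s$. Thus $\Xi=\nabla\log p_0+\sum_jU_j$ is the $\theta$-gradient of the log joint density. Integration by parts in $\theta$, for fixed data and $\omega$, yields
\begin{equation}\label{eq:parts}
\E\ip{\hat g-g(\theta)}{\Xi}=\E\operatorname{div}g=\E_P\ip s\psi+O(\delta).
\end{equation}

\emph{Step 3: what the server can learn.} Let $\cD$ be the set of blocks that speak, and let $\cT=(\omega,\cD,(Z_j)_{j\in\cD})$. For a fixed set $\cD_0$, consider the run in which all blocks outside $\cD_0$ are forced to be silent. This run depends only on $\omega$ and $(Z_j)_{j\in\cD_0}$. By induction on the rounds, $\cD=\cD_0$ holds exactly when
\begin{itemize}
\item every block of $\cD_0$ speaks in this run, and
\item each other block would choose silence throughout when facing this run's broadcasts.
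\end{itemize}
In that case the run is the true execution, so $\hat g$ is a function of $\cT$.

The second condition restricts each silent block separately. Hence the blocks are conditionally independent given $(\theta,\cT)$. With $\bar U_j=\E[U_j\mid\theta,\cT]$, it follows that
\[
\E\ip{\bar U_i}{\bar U_j}=\E\ip{U_i}{U_j}=0\qquad(i\ne j).
\]

Now fix $\theta$, $\omega$ and all blocks except $j$. Block $j$ speaks exactly when $Z_j$ lies in some set $\cE_j$, and $\cT$ is constant as $Z_j$ ranges over $\cE_j^c$. Conditional Jensen gives $\E|\bar U_j|^2\le\E I^\theta_{\cE_j}(S_s)$. Apply Lemma~\ref{lem:close}(iii) to $P$ and $P_\theta$, and use $|\cD|\le K$. Since $\E[\bar U_j\mid\theta]=0$, we obtain
\begin{equation}\label{eq:info}
\E\big|\E[\Xi\mid\theta,\cT]\big|^2\le n\pi^2L^{2/5}+(1+C\delta\ell)\big(LH(S_s)+\E K\big)+\negl.
\end{equation}

\emph{Step 4: conclusion.} In \eqref{eq:parts} we may replace $\Xi$ by $\E[\Xi\mid\theta,\cT]$. Use $2\sqrt q\ip xy\le|x|^2+q|y|^2$, then \eqref{eq:info}, \eqref{eq:scale} and $\Phi_{P_\theta}\succeq(1-\delta)\Phi_P$. The result is
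\[
2\sqrt q\,\big(\E_P\ip s\psi-C\delta\big)\le(1+C\delta\ell)\big(m\bar R+r\sqrt q\,H(S_s)\big)+CqL^{2/5}.
\]
Divide by $2\sqrt q=mu$. As $\sqrt qL^{2/5}=O(L^{-1/10})$, \eqref{eq:near} gives $\bar R\ge u(\Gamma-C/\ell)$.

For a prescheduled protocol, start instead from $s_0=\psi/\sigma$. Then $\|s\|_2\le1$ and $\E\ip s\psi\ge\sigma-C/\ell$. Each $\cE_j$ is empty or the whole space, so $I^\theta_{\cE_j}(S_s)\le(1+\delta)\Prob_\theta(\cE_j)$. Thus \eqref{eq:info} holds without the $H$ term, and $\bar R\ge u(\sigma-C/\ell)$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

Fix $Q\in\cN$. Steps 1 and 4 of the algorithm use $L^{2/5+o(1)}+\lceil\sqrt L/\ell\rceil$ messages, which contribute $O(\sqrt q/\ell)$ to $mR$. If $B\ge2$, every non-pilot block is available. If $B=1$, at most $M=L/N$ are not. Hence
\begin{equation}\label{eq:Lprime}
L/L'\le(1+2/N)(1+CL^{-1/2}).
\end{equation}

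\emph{Step 1: the pilot.} Each group mean has variance at most $C/(mL^{2/5})$. If each of $j$ independent groups is inaccurate with probability at most $p'$, their median is inaccurate with probability at most $(4p')^{j/2}$. By Chebyshev's inequality, the largest pilot error $\Delta$ therefore satisfies
\[
\Prob(\sqrt m\,\Delta>x)\le(d+|\cG|)\big(CL^{-2/5}x^{-2}\big)^{\ell}.
\]
So $\E(\sqrt m\,\Delta)^4\le C$, and the \emph{good event} $\{\sqrt m\,\Delta\le\delta\kappa\}$ fails with probability $\negl$.

If $\Delta\le\kappa/2$, the check passes and $|\hat w-w_Q|\le C\Delta$. Otherwise $|w_N-w_Q|\le L+C\le L^2\Delta$. In both cases $|w_N-w_Q|\le L^2\Delta+m^{-1/2}$. By Cauchy--Schwarz and $K\le L$, the bad event contributes $\negl$ to $mR$.

From now on condition on a good pilot. The available blocks are independent of it. Let $\tilde P,\tilde Q$ be the label laws under $P,Q$. Since all label probabilities are at least $\kappa$, the laws $\hat P,\tilde P,\tilde Q$ are pairwise close. Also, $\hat A,\hat\Phi,\hat w$ are within $C\delta/\sqrt m$ of their counterparts under both $P$ and $Q$.

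Let $\hat\Gamma$ be the value of the design program. Since $\E_{\hat P}|\hat\psi|^2\le C$, the argument for \eqref{eq:comp} gives $\hat\Gamma\le C$ and $\E_{\hat P}|\hat s|^2\le4$. Consequently $|\hat s|\le C/\sqrt\kappa\le L$ and $\E_{\hat P}|Y|^4\le L^C$.

\emph{Step 2: bias.} Take $P_0=\hat P$ and $P_1=\tilde Q$. By \eqref{eq:design},
\[
\E_QY=\E_{\hat P}[Y\Lambda]=\sqrt m\,\big(\E_{\tilde Q}\hat\psi-\E_{\hat P}\hat\psi\big)+\E_{\hat P}[Y(\Lambda-1-S_f)].
\]
For each fixed $\cE$, the vector $Y$ has mean zero under $\hat P$ and is constant on $\cE^c$. Hence
\[
\E_{\hat P}|Y|\le2\,\E_{\hat P}[|Y|1_\cE]\le2\sqrt{p\,\E_{\hat P}|Y|^2}\le2\hat\Gamma,
\]
where the last step uses \eqref{eq:design}. Lemma~\ref{lem:close}(i), with H\"older's inequality on the exceptional event, now bounds the remainder by $C\delta^2\ell^2$.

Next, $\E_Q\bar W=\sqrt m\,\E_Q\hat\psi(v-\tilde v)$ and $\E_Q\hat\psi(v)=\hat\Phi^{1/2}\hat A^{-1}A_Q(w_Q-\hat w)$. Adding the terms of $w^\circ$ gives
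\[
\sqrt m\,\hat\Phi^{1/2}\,\E_Q(w^\circ-w_Q)=\sqrt m\,\hat\Phi^{1/2}(I-\hat A^{-1}A_Q)(\hat w-w_Q)+O(\delta^2\ell^2)=O(\delta^2\ell^2).
\]
Its square is $O(L^{-2/3}\ell^4)$, which is $O(\sqrt q/\ell)$.

\emph{Step 3: variance and messages.} By \eqref{eq:round}, $\Var\bar W\le C\ell^{-2}\cdot\ell/\sqrt L=O(\sqrt q/\ell)$. By Lemma~\ref{lem:close}(ii), $\Var\bar Y$ plus $q$ times the expected number of triggered messages is at most
\[
(1+C\delta\ell)\Big(\frac{\E_{\hat P}|Y|^2}{L'}+qLp\Big)+\negl
\le(1+C\delta\ell)\frac L{L'}\,2\sqrt q\,\hat\Gamma+\negl.
\]
Here we used $qL=r^2/L$ and \eqref{eq:design}. The averages $\bar Y$ and $\bar W$ are independent. The ball in the output step contains $w_Q$, so the projection does not increase the $\hat\Phi$-norm error. Finally, $\Phi_Q\preceq(1+C\delta)\hat\Phi$. With \eqref{eq:Lprime}, the conditional value of $mR$ is at most
\[
2\sqrt q\,\big((1+2/N)\hat\Gamma+C/\ell\big).
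\]

\emph{Step 4: comparing $\hat\Gamma$ with $\Gamma$.} Apply Lemma~\ref{lem:close}(iii) to $P_0=\hat P$ and $P_1=\tilde P$, and put $\beta=(1+C\delta\ell)^{-1/2}$. Taking the supremum over events gives $H_{\tilde P}(\beta S_{\hat s})\le H_{\hat P}(S_{\hat s})+\negl$. Let
\[
s(z)=\beta\big(\E[\hat s(\tilde v)\mid z]-\E_{\tilde P}\hat s\big).
\]
Lemma~\ref{lem:H}(ii) gives $H_P(S_s)\le H_{\hat P}(S_{\hat s})+\negl$. By \eqref{eq:round} and the pilot accuracy, $\E_P|\psi(z)-\hat\psi(\tilde v)|^2=O(\ell^{-2})$. Therefore
\[
\E_P\ip s\psi=\beta\,\E_P\ip{\hat s(\tilde v)}{\psi(z)}=\E_{\hat P}\ip{\hat s}{\hat\psi}+O(1/\ell).
\]
Using $s$ in \eqref{eq:Gamma} shows that $\hat\Gamma\le\Gamma+C/\ell$. Averaging over the pilot and dividing by $m$ proves \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:value}}

Put $\mu=\min\{m,\ell\}$. We first show that, for large $L$, every competitive $s$ satisfies
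\begin{equation}\label{eq:small}
\|s\|_2^2\le C_n/\mu,
\end{equation}
where $C_n$ depends only on $n$.

Let $X$ be one coordinate of $S_s$. By \eqref{eq:comp} and Lemma~\ref{lem:H}(iii), $\E(X^2-1)_+\le\eta:=e^{-\ell/3}$. Let $X'$ be an independent copy. Then $\tilde X=X-X'$ is a sum of $m$ independent, identically distributed symmetric terms, with
\[
\Prob(\tilde X>4)\le\eta/3,\qquad \E(\tilde X^2-16)_+\le4\eta.
\]
Form $j_0=\lceil\mu\rceil\le m$ disjoint groups of $\lfloor m/j_0\rfloor$ terms, with sums $G_1,\dots,G_{j_0}$. For $j\le j_0$, the terms outside the first $j$ groups have a nonnegative sum with probability at least $1/2$. Hence $\frac12\Prob(G_1>4/j)^j\le\eta/3$.

For $4/j_0\le x\le4$, choose $j=\lceil4/x\rceil\le8/x$ to get $\Prob(|G_1|>x)\le2e^{-\ell x/24}$. Jensen's inequality gives $\E(G_1^2-16)_+\le4\eta$. Integrating the tail,
\[
\E G_1^2\le16/j_0^2+C/\ell^2+4\eta\le C/\mu^2,
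\]
with absolute constants. Since $\Var\tilde X\le2j_0\,\E G_1^2$, \eqref{eq:small} follows.

\emph{Part (a).} The upper bound follows from \eqref{eq:small} and Cauchy--Schwarz. For the lower bound, fix a centered function $\xi$ of $\psi$ with $|\xi|\le1$ and $\E\ip\xi\psi>0$. Take $s=c_0\xi/\sqrt\mu$ with $c_0\le1/2$. Lemma~\ref{lem:H}(iii) gives $H(S_s)\le\E(2|S_s|^2-1)_+$.

If $m\le\ell$, then $|S_s|\le1/2$ and $H(S_s)=0$. If $m>\ell$, Hoeffding's inequality gives $\Prob(|S_s|>x)\le2n\exp(-x^2\ell/(2nc_0^2))$. Thus $H(S_s)\le C/L$ when $c_0$ is small in terms of $n$. In both cases $\Gamma\ge c_0\E\ip\xi\psi/\sqrt\mu-O(L^{-1/2})$.

\emph{Part (b).} By \eqref{eq:small}, for fixed centered $\psi,\psi'$ and large $L$,
\[
\sqrt\ell\,|\Gamma(P,\psi)-\Gamma(P,\psi')|\le\sqrt{C_n}\,\|\psi-\psi'\|_2.
\]
Since $\Tr(\Sigma^{1/2})$ is continuous in $\psi\in L^2$, we may assume that $\psi$ is bounded. Put $\xi=(\Sigma^\dagger)^{1/2}\psi$, where $\dagger$ denotes the pseudoinverse. Then $\E\xi\xi^\top\preceq I$, $\psi=\Sigma^{1/2}\xi$ almost surely, and $\E\ip\xi\psi=\Tr(\Sigma^{1/2})$. Fix $\varepsilon\in(0,1)$.

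For the lower bound take $s=(1-\varepsilon)\xi/\sqrt\ell$, so that $y=\E|S_s|^2\to0$. For large $L$, the event $|S_s|^2>1-y$ implies $|S_\xi|>(1+\varepsilon)\sqrt\ell$. It then implies $\ip e{S_\xi}>(1+\varepsilon/2)\sqrt\ell$ for some $e$ in a fixed finite net of unit vectors. Because $\ell/m\to0$, Bernstein's inequality bounds its probability by $C_\varepsilon L^{-(1+\varepsilon)/2}$. All moments of $S_s$ are bounded. Lemma~\ref{lem:H}(iii) and H\"older's inequality therefore give $rH(S_s)\le C_\varepsilon L^{-\varepsilon/4}$. Thus
\[
\liminf\Gamma\sqrt\ell\ge(1-\varepsilon)\Tr(\Sigma^{1/2}).
\]

For the upper bound let $s$ be competitive and put $\Theta=\E[s\xi^\top]$. For a unit vector $e$ and $t^2=(1-\varepsilon)\ell$, define $dP_1=(1+t\ip e\xi/\sqrt m)\,dP$. This density tends to $1$ uniformly. We have $\E_1S_s=t\Theta e$ and $\Var_1S_s\le8$.

Let $\Lambda$ be the block likelihood ratio. Taylor expansion shows that, under $P_1$, $\log\Lambda$ has mean at most $(1+o(1))t^2/2$ and variance $O(\ell)$. By Chebyshev's inequality, $\Prob_1(\Lambda>L^{1/2-\varepsilon/4})=o(1)$, uniformly in $e$. Split $\E_1|S_s|$ according to this event. On its complement use $|S_s|\le1+(|S_s|^2-1)_+$, and on the event use Cauchy--Schwarz:
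\[
|\E_1S_s|\le1+L^{1/2-\varepsilon/4}H(S_s)+o(1)\big(|\E_1S_s|+3\big).
\]
With \eqref{eq:comp} this gives $\|\Theta\|_{\rm op}\le(1+o(1))/t$, uniformly over competitive $s$. Hence
\[
\E\ip s\psi=\Tr(\Theta\Sigma^{1/2})\le(1+o(1))\Tr(\Sigma^{1/2})/t.
\]
Letting $\varepsilon\downarrow0$ proves (b).

\emph{Part (c).} The value $\Gamma$ is nonincreasing in $r$, and it is at least $\E\ip s\psi$ for every centered $s$ with $H(S_s)=0$. By \eqref{eq:comp}, near-maximizers have a weakly convergent subsequence as $r\to\infty$. Let $s$ be its limit. A continuous convex function is weakly lower semicontinuous, so $H(S_s)=0$. Also $\E\ip s\psi\ge\lim\Gamma$. This proves convergence and attainment.

Lemma~\ref{lem:H}(iii) gives $|S_s|\le1$ almost surely. If $\Prob(|S_s|=1)>0$, some unit vector $e$ has $a_0=\E[\ip e{S_s}_+1_{\{|S_s|=1\}}]>0$. Taking $b=-a_0e$ in \eqref{eq:H} would give $H(S_s)\ge a_0^2>0$. Hence $|S_s|<1$ almost surely. Since $S_\psi$ is not constant, every $b$ satisfies
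\[
\Gamma_\infty=\E\ip{S_s}{S_\psi-b}<\E|S_\psi-b|.
\]
The right side is continuous and coercive in $b$, so its minimum is attained. \qed

\subsection{Proofs of the lemmas and of Proposition~\ref{prop:design}}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
For every $\cE$ and $b$,
\begin{equation}\label{eq:identity}
\E[(|S-b|^2-1)1_\cE]-|b|^2=y-\E[|S-b|^2\,1_{\cE^c}]-\Prob(\cE).
\end{equation}
Maximizing the right side over $b$ gives $I_\cE(S)-\Prob(\cE)$. Maximizing the left side over $\cE$ gives $\E(|S-b|^2-1)_+-|b|^2$. This proves (i).

Each $\Pi_\cE$ is an orthogonal projection, so the first formula in \eqref{eq:H} gives convexity and continuity. The empty event gives nonnegativity. The second formula and Jensen's inequality give the rest of (ii).

The lower bounds in (iii) follow by taking $b=0$. For the upper bound, $I_\cE\le y$ shows that only events with $\Prob(\cE)\le y$ matter. For these, Cauchy--Schwarz gives
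\[
I_\cE(S)=\E[|S|^2\,1_\cE]+\frac{|\E[S1_\cE]|^2}{1-\Prob(\cE)}\le\frac{\E[|S|^2\,1_\cE]}{1-y}.
\]
Subtract $\Prob(\cE)$ and maximize over $\cE$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
For each integer $j$, $\E_0(1+f/\sqrt m)^j\le1+C_j\delta^2/m$. This bounds the moments of $\Lambda$ and $1/\Lambda$. Hoeffding's inequality bounds the moments of $S_f$ and gives $\Prob_0(|S_f|>\delta\ell)\le2e^{-\ell^2/C}=\negl$. Since $\log\Lambda=S_f+O(\delta^2)$, (i) follows. Part (ii) follows from (i), using H\"older's inequality on the exceptional event.

For (iii), write $S_s=U+W$ with $U=\Pi^0_\cE S_s$. Then $\Pi^1_\cE U=U$. The remainder $W$ vanishes on $\cE$ and has $\E_0W=0$ and $\E_0|W|^2\le4$. Both $U$ and $W$ have fourth moments $O(L^4)$, because $S_s$ does. Applying (ii) to $|U|^2$ and to $1_\cE$,
\[
\Var_1U\le(1+C\delta\ell)I^0_\cE(S_s)+\negl\le(1+C\delta\ell)\big(H_0(S_s)+\Prob_1(\cE)\big)+\negl.
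\]
If $\cE^c$ is null, we are done. Otherwise use $\E_1W=\E_1[(1-1/\Lambda)W1_{\cE^c}]$, Cauchy--Schwarz and (i):
\[
\Var_1(\Pi^1_\cE W)=\frac{\Prob_1(\cE)}{\Prob_1(\cE^c)}|\E_1W|^2
\le\Prob_1(\cE)\,\E_0\Big[\frac{(\Lambda-1)^2}{\Lambda}|W|^2\Big]
\le C\delta^2\ell^2\,\Prob_1(\cE)+\negl.
\]
Combine the two estimates using $|x+x'|^2\le(1+\delta\ell)|x|^2+(1+1/(\delta\ell))|x'|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
The objective is continuous and tends to $-\infty$ with $\|s\|_2$, by Lemma~\ref{lem:H}. So a maximizer $s$ exists. The map $s\mapsto H(S_s)$ is a maximum of finitely many differentiable convex functions. Its subdifferential is therefore the convex hull of the gradients of the active ones. Hence there is a distribution $\nu$, supported on events attaining the maximum in \eqref{eq:H}, such that
\[
\E\ip\psi f=r\sum_\cE\nu(\cE)\,\E\ip{\Pi_\cE S_s}{S_f}
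\]
for all centered $\R^n$-valued $f$. This is the second identity in \eqref{eq:design}. The first holds because $\Pi_\cE$ preserves means. Taking $f=s$ gives $\E|Y|^2=r\,\E\ip s\psi$. Since the events are active, $r^2p=\E|Y|^2-r^2H(S_s)$. Together these give the third identity.

The full event is not active: deleting one outcome keeps $I_\cE$ and lowers $\Prob(\cE)$. An active $\cE$, together with $b=\E[S_s\mid\cE^c]$, maximizes the left side of \eqref{eq:identity}. This forces the threshold form. Finally, the pairs $(s,\nu)$ satisfying these optimality conditions form nonempty compact sets with closed graph in $(P,\psi)$. They can therefore be selected measurably, as Algorithm~\ref{alg} requires.
\end{proof}

\end{document}
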